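# A Short Proof of Finite Termination for Full-Rank Block Quasi-Newton Iterations on Linear Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Block quasi-Newton algorithms treat $p$ problems in $n$ unknowns with one approximate Hessian or Jacobian. O'Leary and Yeremin gave two termination theorems for them, both for steps of full rank. Block BFGS and block DFP, with exact subspace minimization and a positive definite initial matrix, minimize strictly convex quadratics in at most $\lceil n/p\rceil$ steps. The block Broyden methods, with unit steps, solve linear systems in at most $2n/p$ steps when this number is an integer. We derive both theorems from one elementary lemma on invariant subspaces and the rank–nullity theorem. The termination proofs use neither conjugate directions nor Jordan chains; these are recovered afterwards as consequences.

## 1. INTRODUCTION

O'Leary and Yeremin [8] extended the quasi-Newton algorithms to $p$ problems that share a Hessian or Jacobian matrix. Their update formulas and least-change properties overlap with earlier work of Schnabel [10]. The result that sets their algorithms apart is finite termination on linear problems, with a bound divided by the block size. It has a symmetric form [8, Theorem 5] and a nonsymmetric form [8, Theorem 8], and we prove both.

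The two forms are treated by unrelated arguments in [8]. The first follows Broyden [1] and is a simultaneous induction relating each step to all earlier steps. The second is referred to O'Leary's proof [7] of Gay's $2n$-step theorem [4]. It determines the rank of certain error matrices and then constructs Jordan chains common to them.

Here we keep track of a single subspace that the iteration cannot leave, and use the secant condition to shrink it. Its dimension falls by at least $p$ at every full-rank step in the symmetric case, and at every second step in the nonsymmetric case. No result from the quasi-Newton literature is assumed.

Section 2 contains the lemma common to the two cases. Section 3 treats minimization, and Section 4 treats linear equations. Section 5 illustrates the rank hypotheses, and Section 6 compares the argument with earlier ones.

## 2. THE BLOCK QUASI-NEWTON FAMILY ON LINEAR PROBLEMS

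Let $G\in\mathbb R^{n\times n}$ and $b\in\mathbb R^{n\times p}$. An iterate $x^{(k)}\in\mathbb R^{n\times p}$ has residual $g^{(k)}=Gx^{(k)}-b$, and the algorithm *terminates* when this is zero. The matrix $H^{(k)}\in\mathbb R^{n\times n}$ serves as an approximate inverse of $G$, and its error is

$$F^{(k)}=I-GH^{(k)}.$$

As in [8], an unadorned symbol refers to step $k$ and a barred symbol to step $k+1$. A step has the form

$$s=-Hg\alpha,\qquad \bar x=x+s,\qquad y=\bar g-g=Gs,$$

with $\alpha\in\mathbb R^{p\times p}$. We write $\mathcal R$ for column space, $\mathcal N$ for null space, and $[A,C]$ for two matrices placed side by side. Each update considered below will be seen to have the following property.

**ASSUMPTION 1.** At every step, $\mathcal R(\bar H-H)\subseteq\mathcal R[s,Hy]$.

We say that a subspace $V\subseteq\mathbb R^n$ *confines step $k$* if

$$\mathcal R(g^{(k)})\subseteq V\qquad\text{and}\qquad F^{(k)}V\subseteq V.$$

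**LEMMA 1.** *Under Assumption 1, a subspace $V$ that confines the current step contains the columns of $y$, $\bar g$, and $\bar F-F$. Hence it confines all later steps.*

*Proof.* Since $V$ is invariant under $GH=I-F$, it contains the columns of $y=-GHg\alpha$, and therefore those of $\bar g=g+y$ and of $GHy$. The columns of $\bar F-F=-G(\bar H-H)$ are combinations of those of $Gs=y$ and $GHy$. ∎

## 3. MINIMIZING QUADRATIC FUNCTIONS

In this section $G$ and $H^{(0)}$ are symmetric positive definite. The columns of $g$ are then the gradients of $p$ strictly convex quadratics with Hessian $G$. The matrix $\alpha$ is chosen to minimize each function exactly over the span of the search directions $\hat s=-Hg$. Thus $\hat s^T\bar g=0$, and so

$$s^T\bar g=0. \tag{1}$$

Also $\hat s^TGs=g^THg$, which shows that $s=\hat s\alpha$ has the same rank as $g$ and $\hat s$. It therefore makes no difference whether linear independence is required of the steps or of the search directions.

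### 3.1. The Updates

We first check the standard properties of the update formulas. With $B=H^{-1}$, $\tau=(s^Ty)^{-1}$, and $Q=I-y\tau s^T$, they are

$$\bar H=Q^THQ+s\tau s^T\quad\text{(block BFGS)},\qquad \bar B=QBQ^T+y\tau y^T\quad\text{(block DFP)}.$$

If $s$ has dependent columns, we let $\tau$ be the pseudoinverse of $s^Ty=s^TGs$. In either case $\tau$ is symmetric positive semidefinite, and $s\tau s^Ty=s$ because $\mathcal N(s^TGs)=\mathcal N(s)$.

1. *The matrix $\bar H$ is symmetric positive definite.* For BFGS, both summands are symmetric positive semidefinite. If $v^T\bar Hv=0$, then $Qv=0$ and $\tau s^Tv=0$, so $v=0$. For DFP, interchange $s$ with $y$ and $H$ with $B$.

2. *The secant condition $\bar Hy=s$ holds.* Indeed $Qy=0$ and $Q^Ts=0$, so the two formulas give $\bar Hy=s$ and $\bar Bs=y$, respectively.

3. *Assumption 1 holds.* For BFGS, $\bar H-H=s\tau(s^T-y^THQ)-Hy\tau s^T$. For DFP, the same expansion gives $\mathcal R(\bar B-B)\subseteq\mathcal R[y,Bs]$, and we apply the identity
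$$\bar H-H=-H(\bar B-B)\bar H. \tag{2}$$

### 3.2. Finite Termination

The subspace $V=\mathcal R[g,F]$ confines the current step. By Lemma 1 it contains both $\mathcal R(y)$ and $\bar V=\mathcal R[\bar g,\bar F]$. Consider the map $v\mapsto s^Tv$ on $V$. It vanishes on $\bar V$, by (1) and

$$s^T\bar F=(s-\bar Hy)^T=0.$$

Its image contains $\mathcal R(s^Ty)=\mathcal R(s^TGs)$, whose dimension is $\operatorname{rank}s$. The rank–nullity theorem gives

$$\operatorname{rank}[\bar g,\bar F]\le\operatorname{rank}[g,F]-\operatorname{rank}s. \tag{3}$$

This inequality yields Theorem 5 of [8].

**THEOREM 1.** *Let $G$ and $H^{(0)}$ be symmetric positive definite, and apply block BFGS or block DFP with exact subspace minimization. If the $p$ search directions at each step are linearly independent until termination, then the minimizers are reached in at most $\lceil n/p\rceil$ steps. It is enough that $\operatorname{rank}s^{(k)}\ge\min(p,\,n-kp)$ whenever $g^{(k)}\ne0$.*

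*Proof.* Initially $\operatorname{rank}[g,F]\le n$. Unless the algorithm terminates earlier, the ranks of the first $\lceil n/p\rceil$ steps add up to at least $n$. By (3), we then have $[g,F]=0$. ∎

The last sentence of the theorem allows for the smaller final block that occurs when $p$ does not divide $n$.

The usual induction hypotheses now follow as by-products. For $j<k$, the space $\mathcal R[g^{(k)},F^{(k)}]$ lies in $\mathcal R[g^{(j+1)},F^{(j+1)}]$, so it is orthogonal to $s^{(j)}$. It contains the columns of $y^{(k)}$ and $F^{(k)}$, and hence

$$s^{(j)T}Gs^{(k)}=0,\qquad H^{(k)}Gs^{(j)}=s^{(j)}.$$

These are the conjugacy of the directions and Theorem 6 of [8].

## 4. SOLVING LINEAR EQUATIONS

Now $G$ and $H^{(0)}$ are arbitrary square matrices, and $\alpha=I$. The block Broyden updates are

$$\bar H=H+(s-Hy)d^T, \tag{4}$$

where $d\in\mathbb R^{n\times p}$ satisfies $d^Ty=I$. Assumption 1 is evident. An update $\bar B=B+(y-Bs)c^T$ between nonsingular matrices, with $c^Ts=I$, also has this form: by (2) we can take $d^T=c^T\bar H$. Thus both the "good" and the "bad" method are included.

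The normalization $d^Ty=I$ requires $y$ to have rank $p$. We use only the weaker condition

$$yd^Ty=y. \tag{5}$$

This can always be met by taking $d^T$ to be the pseudoinverse of $y$, so any run may be continued indefinitely. From $y=-GHg$ and $G(s-Hy)=Fy$ we obtain

$$\bar g=Fg,\qquad \bar F=F(I-yd^T),\qquad \bar Fy=0. \tag{6}$$

### 4.1. Finite Termination

Suppose that $V$ confines step $k$, and put

$$W=F^{(k+1)}V.$$

By Lemma 1, $W\subseteq V$, and $V$ contains the columns of $y^{(k)}$, $g^{(k+1)}$, and $y^{(k+1)}$. The three identities in (6) give, in turn,

$$\mathcal R(g^{(k+2)})=F^{(k+1)}\mathcal R(g^{(k+1)})\subseteq W,$$

$$F^{(k+2)}W=F^{(k+1)}\bigl(I-y^{(k+1)}d^{(k+1)T}\bigr)W\subseteq F^{(k+1)}V=W,$$

$$\dim W\le\dim V-\operatorname{rank}y^{(k)}.$$

The last line is rank–nullity for the restriction of $F^{(k+1)}$ to $V$, which annihilates $\mathcal R(y^{(k)})$. The first two lines say that $W$ confines step $k+2$.

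We can therefore repeat the construction. Define

$$V_0=\mathbb R^n,\qquad V_{j+1}=F^{(2j+1)}V_j.$$

Then $V_j$ confines step $2j$, and by Lemma 1,

$$\mathcal R[g^{(k)},y^{(k)}]\subseteq V_j\quad(k\ge2j),\qquad \dim V_j\le n-\sum_{i<j}\operatorname{rank}y^{(2i)}. \tag{7}$$

This gives the termination statement in Theorem 8 of [8], where $2n/p$ is taken to be an integer.

**THEOREM 2.** *Apply an update (4), (5) with unit steps to $Gx=b$, and let $N=\lceil 2n/p\rceil$. Suppose that $y^{(k)}$ has rank $p$ for each $k<N$ with $g^{(k+1)}\neq0$, as it must if $d^Ty=I$ is maintained until termination. Then $g^{(N)}=0$.*

*Proof.* Suppose that $g^{(N)}\ne0$. By (6) no earlier residual is zero, so $\operatorname{rank}y^{(k)}=p$ for all $k<N$. If $N=2m$, then (7) gives $\dim V_m\le n-mp\le0$, and hence $g^{(N)}=0$. If $N=2m+1$, it gives $\dim V_{m+1}\le n-(m+1)p<0$. Either case is a contradiction. ∎

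As in Theorem 1, a smaller final block can be allowed. If $\operatorname{rank}y^{(2j)}\ge\min(p,\,n-jp)$ whenever $g^{(2j)}\ne0$, then (7) gives termination within $2\lceil n/p\rceil$ steps.

### 4.2. Orthogonality to the Principal Vectors

Theorem 8 of [8] also states that the residuals are orthogonal to certain left principal vectors of the matrices $F^{(k)}$. Termination did not require these vectors, but their properties can be read off from (7).

**THEOREM 3.** *Apply an update (4), (5) with unit steps to $Gx=b$. Let $\ell$ be a positive odd integer, and put $z_{-1}=0$.*

*(a) If $z_1,z_3,\dots,z_\ell\in\mathbb R^{n\times p}$ satisfy $z_i^TF^{(i)}=z_{i-2}^T$, then*

$$z_i^Tg^{(k+1)}=0\quad\text{and}\quad z_i^TF^{(k)}=z_{i-2}^T\qquad\text{for all }k\ge i.$$

*(b) Suppose, as in the setting of [8], that $\operatorname{rank}y^{(i-1)}=p$ and $\operatorname{rank}F^{(i)}=n-p$ for odd $i\le\ell$. Then such matrices exist, with their columns jointly linearly independent.*

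*Proof.* (a) Since $z_{2j+1}^TV_{j+1}=z_{2j+1}^TF^{(2j+1)}V_j=z_{2j-1}^TV_j$, induction gives

$$z_{2j-1}^TV_j=0. \tag{8}$$

Let $i=2j+1\le k$. By (7), the columns of $g^{(k+1)}$ lie in $V_{j+1}$ and those of $y^{(k)}$ lie in $V_j$. Hence $z_i^Tg^{(k+1)}=0$ and $z_{i-2}^Ty^{(k)}=0$. By the latter equation and (6), the relation $z_i^TF^{(k)}=z_{i-2}^T$ passes from $k$ to $k+1$.

(b) Let the columns of $z_1$ be a basis of $\mathcal N(F^{(1)T})$. Suppose that $z_1,\dots,z_{2j-1}$ have been found and $2j+1\le\ell$. By (6), (7), and the rank hypotheses,

$$\mathcal N(F^{(2j+1)})=\mathcal R(y^{(2j)})\subseteq V_j.$$

By (8), $z_{2j-1}$ is orthogonal to this null space, so $F^{(2j+1)T}z_{2j+1}=z_{2j-1}$ has a solution.

Finally, suppose that $\sum_i z_ic_i=0$ with $c_i\in\mathbb R^p$, and that $c_{2j+1}$ is the last nonzero coefficient. Applying $F^{(\ell)T}$ $j$ times and using (a) gives $z_1c_{2j+1}=0$, which is impossible. ∎

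The rank hypothesis in (b) is easily tested. When $d^Ty=I$, we have $\mathbb R^n=\mathcal R(y)\oplus\mathcal N(d^T)$. The matrix $\bar F$ is zero on the first summand and agrees with $F$ on the second, so

$$\mathcal N(\bar F)=\mathcal R(y)\oplus\bigl(\mathcal N(F)\cap\mathcal N(d^T)\bigr).$$

With this normalization, $F^{(1)},\dots,F^{(\ell)}$ therefore all have rank $n-p$ exactly when $\mathcal N(F^{(0)})\cap\mathcal N(d^{(0)T})=\{0\}$ and $d^{(k)T}y^{(k-1)}$ is nonsingular for $1\le k<\ell$.

## 5. TWO SMALL EXAMPLES

The full-rank hypothesis in Theorem 2 cannot be dropped. Take $n=1$, $p=2$, $G=2$, $H^{(0)}=1$, and $g^{(0)}\ne0$. Then $2n/p=1$, but $g^{(1)}=-g^{(0)}\ne0$. Here $y^{(0)}$ has rank one, and no $d$ satisfies $d^Ty=I$.

On the other hand, Theorem 2 applies to runs in which the chain of principal vectors breaks off. Take $n=2$, $p=1$, $H^{(0)}=I$, $d=y/(y^Ty)$, and

$$G=\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad g^{(0)}=\begin{pmatrix}1\\0\end{pmatrix}.$$

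From (6),

$$g^{(1)}=\begin{pmatrix}0\\1\end{pmatrix},\qquad F^{(1)}=\frac12\begin{pmatrix}-1&-1\\1&1\end{pmatrix},\qquad g^{(2)}=\frac12\begin{pmatrix}-1\\1\end{pmatrix},\qquad F^{(2)}=0.$$

All of $y^{(0)},y^{(1)},y^{(2)}$ are nonzero, and $g^{(3)}=0$. Since $F^{(3)}=0$, the equation $z_3^TF^{(3)}=z_1^T$ has no solution with $z_1\ne0$.

## 6. CONCLUDING REMARKS

Both termination theorems come from Lemma 1 and the secant condition $\bar Fy=0$. In the symmetric case this condition can be transposed to $s^T\bar F=0$, and exact minimization then shrinks a confining subspace at once. In the nonsymmetric case the smaller subspace is $\bar FV$, and one more step is needed to bring the residual into it. This accounts for the factor of two between the bounds.

For $p=1$, Theorem 2 is due to Gay [4], whose proof constructs a growing family of linearly independent vectors. Gerber and Luk [5] extended his result. Gay needs unit steps only at every second iteration. The same is true of Section 4.1, where the construction of the $V_j$ uses $\bar g=Fg$ only at odd steps.

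The closest earlier argument is that of O'Leary [7], on which [8] relies. The matrices $F^{(k)}$ and the identities (6) belong to this earlier literature, and the insight that the residuals lie in nested subspaces of decreasing dimension is hers. In [7, 8] the subspaces are described through left principal vectors. One must find the exact rank of $F^{(k)}$, construct the vectors, and show that they are linearly independent and do not depend on $k$. The direct definition $V_{j+1}=F^{(2j+1)}V_j$ removes all of these steps from the termination proof, along with the nondegeneracy conditions they require. Related ideas appear in the induced dimension reduction theorem [11], which also uses recursively defined images of subspaces, and in the work of Mannel [6]. He identifies suitably initialized Broyden iterations on partly affine systems with iterations in fewer variables.

For $p=1$, Theorem 1 goes back to Fletcher and Powell [3] and Broyden [1]. The standard short proof [2, Chapter 3] establishes conjugacy and the hereditary secant equations by a joint induction, and then deduces termination from conjugacy. Section 3.2 is dual to that proof, since the orthogonal complement of $\mathcal R[g,F]$ consists of the vectors $v$ with $HGv=v$ and $v^Tg=0$. Counting eigenvectors of $HG$ with eigenvalue one is an old device [3], which we also associate with Powell [9]. The saving here is more modest than in the nonsymmetric case. The joint induction over all earlier steps is replaced by inequality (3), which concerns a single step and holds whatever the history of the iteration.
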